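# The Limits of Querying Near the Budget in Partially Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The monotonicity ratio $m$ measures how close a submodular function is to being monotone. Under a knapsack constraint, Cheng and Tang (2026) analyzed five greedy algorithms in terms of $m$ and observed that continuous methods approach the ratio $\alpha(m)=m(1-1/e)+(1-m)/e$. We study how far these guarantees can be improved. For $m\in[1/3,1)$, we show that no polynomial-query algorithm exceeds $\alpha(m)+0.36(1-m)^2$ if its queries cost at most a constant multiple of the budget. The optimal ratio for such algorithms is therefore $1-1/e-(1-2/e)(1-m)+O((1-m)^2)$. The restriction on queries is necessary. For each fixed $m\in[0.9,1)$, we give a polynomial-time algorithm that queries large sets and achieves $\alpha(m)+(1-m)/160$, which separates the two query models for $m\in[59/60,1)$. We also show that the best of the four deterministic algorithms of Cheng and Tang has ratio exactly $m(1-1/e)$.

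## 1 INTRODUCTION

Submodular maximization under a budget models many selection problems in machine learning. For monotone objectives, the best ratio attainable with polynomially many value queries is $1-1/e$. For general non-negative objectives, it lies between $0.464$ (Aggarwal and Du, 2026) and $0.471$ (Aggarwal and Lu, 2026; Feldman and Kuhnle, 2026). Objectives with a small diversity penalty fall between these cases, and the monotonicity ratio $m$ quantifies where.

Mualem and Feldman (2022) proved the guarantee
$$\alpha(m):=m(1-1/e)+(1-m)/e$$
for cardinality and matroid constraints. Cheng and Tang (2026) studied knapsack constraints. They gave weaker guarantees for five greedy algorithms that reject negative marginal gains. They also noted that measured continuous greedy (Feldman et al., 2011), followed by rounding, approaches $\alpha(m)$.

However, the known upper bounds say little about nearly monotone functions. The hardness curve $\rho_{\rm card}(m)$ of Mualem and Feldman equals $1-1/e$ once $m$ exceeds about $0.56$, and they asked whether this plateau is real. Cheng and Tang state the bound $\rho_{\rm card}(m)-(1-m)/512$ for knapsack constraints. Near $m=1$, these results place the loss per unit of $1-m$ anywhere between $0.002$ and $0.264$.

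**Our contributions.** We show that the answer depends on the size of the queries. Call an algorithm *$C$-bounded* if every set it queries costs at most $C$ times the budget. All five algorithms of Cheng and Tang are $1$-bounded. Let $\alpha_C(m)$ be the supremum of the ratios achieved by randomized $C$-bounded algorithms with polynomially many queries.

**Theorem 1.1.** *For every $m\in[1/3,1)$ and every constant $C\ge1$,*
$$\alpha(m)\le\alpha_C(m)\le\bar\alpha(m):=\alpha(m)+\frac{(e-2)(1-m)^2}{2+e(1-m)}.$$
*The upper bound holds even for unit costs.* (See Theorem 3.1 and Proposition 3.2.)

For bounded algorithms there is thus no plateau, and the slope at $m=1$ is exactly $1-2/e$. Table 1 shows the remaining gap.

| $m$ | Best deterministic algorithm of Cheng and Tang (exact) | $\alpha(m)$ | Our upper bound (bounded queries) | Earlier stated bound (all queries) |
|---|---|---|---|---|
| 0.60 | 0.379 | 0.526 | 0.564 | 0.631 |
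| 0.80 | 0.506 | 0.579 | 0.591 | 0.632 |
| 0.90 | 0.569 | 0.606 | 0.609 | 0.632 |
| 0.95 | 0.601 | 0.619 | 0.620 | 0.632 |

Table 1: Guarantees and upper bounds, rounded to three decimals. The second column follows from Theorem 3.4.

Our second result shows that Theorem 1.1 becomes false if the restriction on queries is removed.

**Theorem 1.2.** *For every fixed $m\in[0.9,1)$, a randomized polynomial-time algorithm with unrestricted value queries achieves $\alpha(m)+(1-m)/160$ under a knapsack constraint. For $m\in[59/60,1)$, this exceeds $\sup_C\alpha_C(m)$.* (See Theorem 3.3.)

We have not optimized the constant $1/160$. The significance of the gain is that it is linear in $1-m$, whereas bounded algorithms can gain at most a quadratic amount. Appendix A relates our techniques to earlier work.

## 2 PRELIMINARIES

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular, with $|V|=n$, and write $f(v\mid S)=f(S\cup\{v\})-f(S)$. Given costs $c:V\to(0,b]$, we maximize $f(S)$ subject to $c(S)\le b$. We denote an optimal set by OPT. The ratio of a randomized algorithm refers to its expected value.

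As in Mualem and Feldman (2022), $f$ is *$m$-monotone* if $f(S')\ge mf(S)$ whenever $S\subseteq S'$. We write
$$\eta=1-m,\qquad\omega=1-2/e,\qquad\text{so that}\quad\alpha(m)=1-1/e-\omega\eta.$$

Let $F$ be the multilinear extension of $f$, and let $P=\{y\in[0,1]^V:\sum_vc(v)y_v\le b\}$. Inside $F$, we identify a set with its indicator vector. The symbol $\vee$ denotes the coordinatewise maximum.

## 3 THEORETICAL RESULTS

We first present the two sides of Theorem 1.1. We then give the algorithm with large queries, and finally determine the limit of deterministic positive greedy.

### 3.1 Inapproximability with Bounded Queries

The upper bound also covers queries that contain a small constant fraction of the ground set.

**Theorem 3.1.** *Let $m\in[1/3,1)$ and $\varepsilon>0$. There is $\gamma>0$ such that, for every $C\ge1$, there are $\kappa>0$ and infinitely many pairs $(n,k)$ with $\kappa n\le k\le\gamma n/C$ for which the following holds. Any randomized algorithm making at most $e^{\kappa n}$ queries, each on at most $\gamma n$ elements, has ratio at most $\bar\alpha(m)+\varepsilon$ on some $m$-monotone instance with $n$ unit-cost elements and budget $k$.*

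*Proof sketch.* A good set $O$ is hidden in a large block $B$. A harmful set $Z$ is hidden in a small block $A$, whose other elements are useful. Let $x,z,s$ be the fractions of $A,Z,O$ that a set contains, and let $t|O|$ be its number of elements in $B\setminus O$. For $t\le1$, the objective is essentially
$$(1-2\beta)\big(1-(1-s)e^{-t}\big)+\beta\big(s(1-z)+t+x(1-t)\big),\qquad\beta\approx\eta.$$
A typical query has $s\approx0$ and $z\approx x$. There the derivatives in $s$ and $t$ agree, so $O$ stays hidden. At $t=1$ its value is $1-1/e-\omega\beta$ for every $x$, while $(A\setminus Z)\cup O$ has value about $1$. Extending the function to $t>1$ costs only $O(\eta^2)$. The full proof is in Appendix C. ∎

The theorem also limits measured continuous greedy. On these instances, its sampled sets exceed size $2k$ with exponentially small probability.

**Proposition 3.2.** *For every fixed $\varepsilon>0$, a randomized polynomial-time $1$-bounded algorithm achieves $\alpha(m)-\varepsilon$ for all $m\in[0,1]$.*

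The proof, in Appendix D, adapts Random Greedy to non-uniform costs.

### 3.2 An Improvement Using Large Queries

**Theorem 3.3.** *For every fixed $m\in[0.9,1)$, a randomized polynomial-time algorithm with unrestricted value queries achieves $\alpha(m)+\eta/160$ for $m$-monotone submodular maximization with a knapsack constraint.*

*Proof sketch.* We maintain a state $y\in P$ and form two candidates from it. The first is $1-e^{-y}$. It improves on $\alpha(m)$ if the harmful elements have coordinates bounded away from $1$, or if a large multiple of $y$ has high value. The second sets all coordinates near $1$ to $2/3$. Partial monotonicity, applied at large multiples of $y$, shows that it improves on $\alpha(m)$ in the remaining case. These comparisons hold up to a linear error, which online gradient ascent removes. The full proof is in Appendix E. ∎

Since $(e-2)\eta^2/2<\eta/160$ for $0<\eta\le1/60$, Theorem 1.2 follows.

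### 3.3 The Exact Limit of Deterministic Positive Greedy

Positive Greedy starts from a seed set. Among the elements that fit, it repeatedly adds one of largest density $f(v\mid S)/c(v)$. It stops when nothing fits or that density is negative. Two Set Enumeration Positive Greedy (2EPG) returns the best set among all singletons and all runs from feasible pairs.

**Theorem 3.4.** *Let $m\in(0,1]$. Then 2EPG achieves $m(1-1/e)$. Conversely, fix $\ell$. Suppose an algorithm runs Positive Greedy from seeds of size at most $\ell$, and returns either a singleton or a greedy prefix with at most one additional element. Then its ratio is at most $m(1-1/e)$, even for unit costs.*

The converse covers PMG, PG+Max, 2EPG and 1EPG+Max of Cheng and Tang. The proof is in Appendix F.

## 4 DISCUSSION

Theorem 3.1 does not imply the unrestricted bound stated by Cheng and Tang, and we do not use that bound. Their argument appears to have a gap: their Lemma I.6 treats $O(n^{c-1})$ as $o(1)$ with $c\ge1$.

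Our results leave open the quadratic term of $\alpha_C(m)$ and the slope for unrestricted algorithms. Theorem 3.3 shows that unrestricted algorithms lose at most $1-2/e-1/160$ per unit of $1-m$ near $m=1$.

## 5 CONCLUSIONS

As $m$ decreases from $1$, deterministic positive greedy with enumeration loses at rate $1-1/e$. The best bounded algorithms lose at rate exactly $1-2/e$. A smaller rate is attainable, but only by querying sets far beyond the budget.

## References

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

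N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

T. Cheng and X. Tang. Partial monotonicity for submodular maximization with a knapsack constraint. *AISTATS*, 2026.

M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.

M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. *Algorithmica*, 2023.

A. Kulik, R. Schwartz, and H. Shachnai. A refined analysis of submodular greedy. *Oper. Res. Lett.*, 2021.

A. Kulik, H. Shachnai, and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Math. Oper. Res.*, 2013.

L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. *NeurIPS*, 2022.

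S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. *SODA*, 2011.

M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.

B. Qi. On maximizing sums of non-monotone submodular and linear functions. *ISAAC*, 2022.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. *AISTATS*, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Materials

## A Relation to Earlier Techniques

Hard instances in which freely available elements damage a hidden solution go back to Oveis Gharan and Vondrák (2011). Qi (2022) transferred them to cardinality constraints, and Aggarwal and Lu (2026) and Feldman and Kuhnle (2026) strengthened them for $m=0$. These instances hide the optimum from queries of every size. By Theorem 3.3, no instance with that property can yield our bound near $m=1$.

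We therefore plant a single solution and hide it from small queries only. The term $x(1-t)$ makes the useful elements of $A$ worthless to a typical set exactly when its budget runs out. Repairing a smoothing step with a strictly submodular term is an idea of Vondrák (2013). Lower bounds restricted to feasible queries appear, for example, in Yaroslavtsev et al. (2020).

Our algorithm uses the linearization framework of Pedramfar and Aggarwal (2024). Aggarwal and Du (2026) used that framework for $m=0$, with exponential paths, separate treatment of large and small coordinates, and a greedy linear minorant. We use these ingredients as well. The additional step is Lemma E.2, which applies partial monotonicity far outside $P$, combined with the compensating gain in Lemma E.1.

## B Useful Lemmas

We use the following standard facts.

- **(F1)** For $w\ge0$, the increment $F(p+w)-F(p)$ is nonincreasing in $p$, and $F$ is concave along $w$. Hence $F(q)\le F(p)+\langle\nabla F(p),q-p\rangle$ whenever $q\ge p$ or $q\le p$.
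- **(F2)** If a random set $R$ has marginals $p$, then $\mathbb Ef(R)\ge\int_0^1f(\{v:p_v\ge\theta\})\,d\theta$. Consequently, $\mathbb Ef(O\cup R)\ge(1-\eta\|p\|_\infty)f(O)$ for every fixed $O$ (Mualem and Feldman, 2022, Lemma 2.1 and Corollary 2.2).
- **(F3)** If $p\le q$, then $F(q)\ge mF(p)$. This follows by coupling the two random sets.

Call an instance *$\ell$-flat* if $f(v\mid\emptyset)\le f(\emptyset)/\ell$ for every $v$. In such an instance, every marginal gain is at most $f(\mathrm{OPT})/\ell$, and $0\le f\le(n+1)f(\emptyset)$. The next lemma combines partial enumeration (Kulik et al., 2013) with pipage rounding (Ageev and Sviridenko, 2004).

**Lemma B.1.** *Fix an integer $\ell\ge1$.*

1. *A ratio for $\ell$-flat $m$-monotone instances extends to all $m$-monotone instances with polynomial overhead. The reduction preserves $1$-boundedness.*
2. *In an $\ell$-flat instance, any $y\in P$ can be rounded to a feasible set of expected value at least $F(y)-f(\mathrm{OPT})/\ell$.*

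*Proof.* For part 1, try every feasible $Y$ with $|Y|\le\ell$. Solve the instance with objective $f(Y\cup\cdot)$ and budget $b-c(Y)$, restricted to the elements that fit and satisfy $f(v\mid Y)\le f(Y)/\ell$. This instance is $m$-monotone and $\ell$-flat. Return the best set found, including the sets $Y$ themselves.

If $|\mathrm{OPT}|\le\ell$, this is optimal. Otherwise, order OPT greedily by marginal gain and let $Y$ be its first $\ell$ elements. For $v\in\mathrm{OPT}\setminus Y$, the gain $f(v\mid Y)$ is at most each of the first $\ell$ increments, whose sum is at most $f(Y)$. So $\mathrm{OPT}\setminus Y$ survives the restriction.

For part 2, while two coordinates $v,w$ are fractional, move along $\pm(\mathbf1_v/c(v)-\mathbf1_w/c(w))$ until one becomes integral. Choose the sign randomly so that the move has mean zero. The cost is unchanged, and $F$ is convex along this line. Finally, drop the last fractional coordinate, which loses at most $f(\mathrm{OPT})/\ell$. ∎

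## C Proof of Theorem 3.1

### C.1 The continuous objective

Set
$$\beta=\frac{\eta}{1+e\eta/2},\qquad\nu=\frac{1-2\beta}{e},\qquad d=\frac{\beta^2}{2\nu},\qquad T=2+\frac\beta\nu.$$
Since $\eta\le2/3<2/e$, we have $\beta\le1/e$. Also $\beta(1+\eta)\le\eta$, which is equivalent to each of $\beta\le\eta(1-\beta)$ and $m\beta\le\eta(1-2\beta)$. The last inequality gives
$$md\le e\eta\beta/2=\eta-\beta\le\eta/2.\tag{1}$$

Define
$$W(t)=\begin{cases}1-\beta-(1-2\beta)e^{-t},&0\le t\le1,\\ \min\{1,\;1-\beta-\nu+\nu(t-1)\},&t\ge1.\end{cases}$$
Let $a(t)=\beta(1-t)$ on $[0,1]$, and continue it by $a'(t)=-\max\{0,\beta-\nu(t-1)\}$ for $t\ge1$. Then $\beta\le W\le1$ and $-d\le a\le\beta$. Moreover,
$$W(1)=1-1/e-\omega\beta=\bar\alpha(m)\ge1/2.$$
The following properties hold on each of $[0,1]$, $[1,T]$ and $[T,\infty)$, and hence globally, with derivatives taken almost everywhere.

- **(P1)** $W$ is nondecreasing and concave, $a$ is convex with $-\beta\le a'\le0$, and both are constant on $[T,\infty)$.
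- **(P2)** $W'-a'\ge1-W$.

For $x,z,s\in[0,1]$ and $t\ge0$, put
$$U(x,t)=W(t)-(1-x)a(t),\qquad D(z,t)=1-W(t)-\beta z,$$
$$\Phi_0(x,z,t,s)=U(x,t)+sD(z,t).$$
Writing $U_t=\partial U/\partial t$, properties (P1) and (P2) give
$$U_t(x,t)\ge D(x,t).\tag{2}$$

**Lemma C.1.** *The function $\Phi_0$ is non-negative, and $\Phi_0(x',z',t',s')\ge m\Phi_0(x,z,t,s)$ whenever $(x',z',t',s')\ge(x,z,t,s)$.*

*Proof.* We have $\Phi_0=(1-s)W+s-(1-x)a-\beta sz$. This is affine in $s$, at least $0$ at $s=0$, and at least $1-2\beta$ at $s=1$. Hence it is non-negative.

It is also nondecreasing in $t$ and nonincreasing in $z$, so we may take $t'=t$, $z=0$ and $z'=1$. By affinity, it suffices to consider $(s,s')\in\{(0,0),(0,1),(1,1)\}$. The case $(0,1)$ follows from $(1,1)$ because $W\le1$. With $h=(1-x)a(t)$ and $h'=(1-x')a(t)$, we must show
$$W-h'\ge m(W-h)\qquad\text{and}\qquad1-\beta-h'\ge m(1-h).$$

If $a(t)\ge0$, then $h'\le h\le\beta\le W$. The first inequality is immediate, and the second follows from $\beta\le\eta(1-\beta)$.

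If $a(t)<0$, then $t>1$, so $W\ge1/2$. Also $h'\le0$ and $h\ge-d$. By (1), both $W\ge m(W+d)$ and $1-\beta\ge m(1+d)$ hold. ∎

Assume that $1/\varepsilon\ge2$ is an integer. Replace $W(t)$ and $a(t)$ by the averages of $W(t+r)$ and $a(t+r)$ under a smooth probability density supported in $(0,\varepsilon)$. Properties (P1), (P2), inequality (2) and Lemma C.1 are preserved by forward shifts and averaging. The functions are now smooth, and each of their derivatives is bounded.

Before smoothing, we had $0\le U_t\le1$ and $U(x,1)=\bar\alpha(m)$. After smoothing, we therefore have
$$U(x,t)\le\bar\alpha(m)+2\varepsilon\quad\text{for }t\le1+\varepsilon,\qquad\Phi_0(1-\varepsilon,0,0,1)\ge1-\varepsilon.\tag{3}$$

### C.2 Hiding the planted sets

Fix a smooth $\psi:\mathbb R\to\mathbb R_{\ge0}$ such that $\psi(r)=0$ for $r\le\varepsilon/2$, $0\le\psi'\le1$, and $\psi(r)\ge r-\varepsilon$. Put $\tilde z=x-\psi(x-z)$. Then $\tilde z\in[0,1]$ and $\tilde z\le z+\varepsilon$, and $\tilde z$ is nondecreasing in both $x$ and $z$.

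For a small $\delta>0$, choose a smooth concave $\varphi:[0,1]\to[0,2\delta]$ with $0\le\varphi'\le1$ and $\varphi(s)=s$ for $s\le\delta$. Define
$$\Phi_1=U(x,t+\varphi(s))-\varphi(s)a'(t)\psi(x-z)+(s-\varphi(s))\big(D(z,t)-\varepsilon\big).$$
By construction,
$$\Phi_1=U(x,t+s)\qquad\text{if }s\le\delta\text{ and }x-z\le\varepsilon/2.\tag{4}$$

**Lemma C.2.** *There is $C_0=C_0(m,\varepsilon)$ such that, for all sufficiently small $\delta$, every second partial derivative of $\Phi_1$ is at most $C_0\delta\cdot\mathbf1[t\le T]$.*

*Proof.* The constants in $O(\cdot)$ below do not depend on $\delta$ or $\varphi$.

First consider derivatives in $x,z,t$ only. The only such second derivatives of $\Phi_0$ that can be nonzero are
$$\partial_x\partial_t\Phi_0=a'\le0,\qquad\partial_t^2\Phi_0=(1-s)W''-(1-x)a''\le0.$$
Moreover,
$$\Phi_1-\Phi_0=[U(x,t+\varphi)-U(x,t)]-\varphi a'\psi-\varphi D-\varepsilon(s-\varphi).\tag{5}$$
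The second derivatives of (5) in $x,z,t$ are $O(\delta)$, and they vanish for $t\ge T$.

For the remaining derivatives, note that $U_t(x,t)-a'(t)\psi(x-z)=U_t(\tilde z,t)$. Hence
$$\partial_s\Phi_1=\varphi'\big(U_t(\tilde z,t)+E\big)+(1-\varphi')\big(D(z,t)-\varepsilon\big),$$
where $E=U_t(x,t+\varphi)-U_t(x,t)$. Both $U_t(\tilde z,t)$ and $D(z,t)$ are nonincreasing in $x,z,t$. The function $E$ and its first derivatives in $x,z,t$ are $O(\delta)$, and they vanish for $t\ge T$. This bounds the mixed derivatives involving $s$.

Finally,
$$\partial_s^2\Phi_1=\varphi''\big(U_t(\tilde z,t)-D(z,t)+\varepsilon+E\big)+(\varphi')^2U_{tt}(x,t+\varphi).$$
By (2), $U_t(\tilde z,t)\ge D(\tilde z,t)\ge D(z,t)-\beta\varepsilon$. So the factor multiplying $\varphi''$ is at least $\varepsilon/2-O(\delta)\ge0$. Both terms are therefore non-positive. ∎

### C.3 The set function

Let $N\ge1$ be an integer, and let $K$ be a large multiple of $\varepsilon^{-2}$. Take $V=A\sqcup B$ with $|A|=\varepsilon K$ and $|B|=NK$, and let $k=(1+\varepsilon)K$. Choose $Z\subseteq A$ of size $\varepsilon^2K$ and $O\subseteq B$ of size $K$ uniformly at random. For $S\subseteq V$, set
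$$x=\frac{|S\cap A|}{|A|},\qquad z=\frac{|S\cap Z|}{|Z|},\qquad t=\frac{|S\cap(B\setminus O)|}{K},\qquad s=\frac{|S\cap O|}{K},$$
$$f(S)=\Phi_1(x,z,t,s)+\varepsilon\big(1-e^{-x-t-s}\big)+4\varepsilon/\eta.$$

**Lemma C.3.** *For sufficiently small $\delta=\delta(m,\varepsilon)$, the function $f$ is non-negative, submodular and $m$-monotone, and $f(\mathrm{OPT})\ge1$.*

*Proof.* Adding an element moves $(x,z,t,s)$ by a positive multiple of one of
$$(1,0,0,0),\quad(\varepsilon,1,0,0),\quad(0,0,1,0),\quad(0,0,0,1).$$
Along any two of these directions, possibly equal, the second derivative of $\Phi_1$ is at most $4C_0\delta\cdot\mathbf1[t\le T]$. The second derivative of the exponential term is always negative, and it is at most $-\varepsilon^3e^{-T-2}$ for $t\le T$. Choose $\delta$ with $4C_0\delta\le\varepsilon^3e^{-T-2}$. Every second difference of $f$ is then the integral of a non-positive function, so $f$ is submodular.

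By (5), for small $\delta$ we have $|f-\Phi_0-4\varepsilon/\eta|\le2\varepsilon$. Thus $f\ge\Phi_0+2\varepsilon>0$. For $S\subseteq S'$, Lemma C.1 gives
$$f(S')-mf(S)\ge-4\varepsilon+\eta\cdot4\varepsilon/\eta=0.$$
Finally, $(A\setminus Z)\cup O$ is feasible and has value at least $1$ by (3). ∎

*Proof of Theorem 3.1.* Let $\gamma=\delta/4$ and $N\ge2C/\gamma$, so that $k\le\gamma n/C$. Call $S$ *typical* if $s\le\delta$ and $x-z\le\varepsilon/2$. By (4), a typical set has value
$$g(S):=U(x,\tau)+\varepsilon(1-e^{-x-\tau})+4\varepsilon/\eta,\qquad\tau=|S\cap B|/K.$$
The function $g$ does not depend on $(Z,O)$. By (3), every feasible $S$ has $g(S)\le\bar\alpha(m)+7\varepsilon/\eta$.

Fix $S$ with $|S|\le\gamma n$. Then $\mathbb Ez=x$, and $\mathbb Es\le\delta/2$ because $n\le2|B|$. By Hoeffding's inequality for sampling without replacement, $S$ fails to be typical with probability at most
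$$e^{-\delta^2K/2}+e^{-\varepsilon^4K/2}.$$

Fix the algorithm's random bits and run it against $g$, stopping it if it violates the limits on its queries. Its queries and its feasible output form at most $e^{\kappa n}+1$ fixed sets. For sufficiently small $\kappa$, all of them are typical with probability $1-o(1)$. In that event, the run against $f$ is identical.

The ratio averaged over $(Z,O)$ and the random bits is thus at most $\bar\alpha(m)+7\varepsilon/\eta+o(1)$. Some fixed $(Z,O)$ satisfies the same bound. Rescaling $\varepsilon$ completes the proof. ∎

## D Proof of Proposition 3.2

We follow the analysis of Random Greedy (Buchbinder et al., 2014; Mualem and Feldman, 2022). Assume that $1/\varepsilon\ge3$ is an integer and, by Lemma B.1, that the instance is $\varepsilon^{-4}$-flat. Delete all elements costing more than $\varepsilon^3b$. At most $\varepsilon^{-3}$ of them lie in OPT, so the remaining part $O$ of OPT satisfies $f(O)\ge(1-\varepsilon)f(\mathrm{OPT})$.

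Let $M\ge n$ be a positive multiple of $1/\varepsilon$. Starting from $S=\emptyset$, perform $j=(1-2\varepsilon)M$ steps:

- If $c(S)>(1-\varepsilon)b$, do nothing. Call such a step *idle*.
- Otherwise, find $u\in P$ maximizing $\sum_vu_vf(v\mid S)$. Draw at most one element, choosing $v$ with probability $u_v/M$, and add it to $S$.

All queries are feasible. The cost drawn in a step has conditional mean at most $b/M$ and conditional second moment at most $\varepsilon^3b^2/M$. Chebyshev's inequality for the resulting martingale shows that an idle step occurs with probability at most $\varepsilon$.

A non-idle step gains at least $(f(S\cup O)-f(S))/M$ in expectation. Also, $f(S\cup O)-f(S)\le f(O)$ always holds. Let $\lambda=1-1/M$. After $i$ steps, each element has been drawn with probability at most $1-\lambda^i$. Hence (F2) gives
$$\mathbb Ef(S_{i+1})\ge\lambda\,\mathbb Ef(S_i)+\frac{m+\eta\lambda^i-\varepsilon}{M}f(O).$$
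Solving this recurrence yields
$$\mathbb Ef(S_j)\ge\Big[(m-\varepsilon)(1-\lambda^j)+\eta\tfrac jM\lambda^{j-1}\Big]f(O)\ge(\alpha(m)-O(\varepsilon))f(\mathrm{OPT}).\qquad∎$$

## E Proof of Theorem 3.3

### E.1 Two candidates

Throughout this appendix, $0<\eta\le1/10$. Fix $y\in P$. For quantities $X,X'$ that may depend on a set $O$, write $X\preceq X'$ if there is a vector $g$, independent of $O$, such that
$$X\le X'+\langle g,\mathbf1_O-y\rangle\qquad\text{for all }O\subseteq V.$$
Such relations can be chained and averaged. In particular, an affine function of $\mathbf1_O$ may be replaced by its value at $y$.

Define
$$A=\{v:y_v\ge0.9\},\qquad B=V\setminus A,\qquad L=1+25/\eta,\qquad y^+=\min\{\mathbf1,Ly\}.$$
Let $p_t=\mathbf1-e^{-ty}$ coordinatewise, and let $r_t$ equal $p_t$ on $B$ and zero on $A$. The two candidates are
$$p_1\qquad\text{and}\qquad\tilde p=\tfrac23\mathbf1_A+r_1.$$
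Both are at most $y$, so both lie in $P$.

For the analysis, write $O_A=O\cap A$ and $O_B=O\cap B$, and define
$$H=f(O)-\min_{X\subseteq B}f(O\cup X),\qquad\Gamma=F(O\vee y^+).$$
Thus $H\in[0,\eta f(O)]$ is the largest loss that elements of $B$ can cause. Put $\xi_t=1-e^{-t}$ and $\zeta_t=1-e^{-0.9t}$. Then
$$\int_0^1e^{t-1}\xi_t\,dt=\omega,\qquad\Delta:=\int_0^1e^{t-1}(\xi_t-\zeta_t)\,dt=\frac{10e^{0.1}-11}{e}=0.01902\ldots$$

By (F1),
$$F(p_t\vee O)\le F(p_t)+\sum_{v\in O}(1-p_{t,v})\partial_vF(p_t)\preceq F(p_t)+\frac d{dt}F(p_t).$$
The same argument applies to the path $\frac23\mathbf1_A+r_t$ and the set $O_B$. Multiplying by $e^{t-1}$ and integrating, and using $F(p_0)\ge0$, we obtain
$$\int_0^1e^{t-1}F(O\vee p_t)\,dt\preceq F(p_1),\tag{6}$$
$$e^{-1}F(\tfrac23\mathbf1_A)+\int_0^1e^{t-1}F\big(\tfrac23\mathbf1_A+(O_B\vee r_t)\big)\,dt\preceq F(\tilde p).\tag{7}$$

**Lemma E.1.** *For every $\sigma\in[0,\eta/26]$,*
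$$\alpha(m)f(O)+\Delta H+\frac\sigma e\big(\Gamma-f(O)\big)\preceq F(p_1).$$

*Proof.* Let $X'\subseteq B$ attain the minimum defining $H$. For $X\subseteq A$,
$$f(O\cup X)+f(O\cup X')\ge f(O\cup X\cup X')+f(O)\ge(1+m)f(O).$$
Hence $f(O\cup X)\ge mf(O)+H$.

Consider any $0\le p'\le p_t$. The level set of $O\vee p'$ at $\theta$ equals $O$ for $\theta>\xi_t$. It has the form $O\cup X$ with $X\subseteq A$ for $\theta>\zeta_t$, and it always contains $O$. By (F2),
$$F(O\vee p')\ge\Lambda_t:=(1-\eta\xi_t)f(O)+(\xi_t-\zeta_t)H.$$
Note that $\Lambda_t\le f(O)$.

For $t\le1$, we have
$$p_t\ge\mathbf1-e^{-ty^+/L}\ge t(1-e^{-1/L})y^+\ge\frac{t\,y^+}{L+1}\ge\sigma t\,y^+.$$
Since also $p_t\le y^+$, we can write $p_t=(1-\sigma t)p'+\sigma t\,y^+$ with $0\le p'\le p_t$. Concavity along $y^+-p'$ gives
$$F(O\vee p_t)\ge(1-\sigma t)\Lambda_t+\sigma t\,\Gamma\ge\Lambda_t+\sigma t(\Gamma-f(O)).$$
Substitute this in (6) and use $\int_0^1te^{t-1}dt=1/e$. ∎

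### E.2 Bounding the loss with large queries

The loss caused by $A\setminus O$ along the second path is
$$h_t=F\big(\tfrac23\mathbf1_{O_A}+(O_B\vee r_t)\big)-F\big(\tfrac23\mathbf1_A+(O_B\vee r_t)\big).$$

**Lemma E.2.** *For all $t\in[0,1]$, we have $h_t\preceq0.272\,\eta\Gamma$, with a vector $g$ that does not depend on $t$.*

*Proof.* Let $B_0=\{v:y_v<1/L\}\subseteq B$. For $\tau\in[1,L]$, let $q=q_\tau$ equal $1-e^{-\tau y_v}$ on $B_0$, one on $B\setminus B_0$, and zero on $A$. Put $u=\frac23\mathbf1_A+q$. Then $r_t\le q\le u\le y^+$. By (F3), both $F(q)$ and $F(u)$ are at most $\Gamma/m$.

By (F1), replacing $r_t$ with $q$ can only increase $h_t$. So $h_t\le J_1+J_2+J_3$, where
$$\begin{aligned}J_1&=F\big(\tfrac23\mathbf1_{O_A}+(O_B\vee q)\big)-F\big(\tfrac23\mathbf1_{O_A}+q\big),\\ J_2&=F\big(\tfrac23\mathbf1_{O_A}+q\big)-F(u),\\ J_3&=F(u)-F(u\vee O_B).\end{aligned}$$

*The first term.* By (F1),
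$$J_1\le F(O_B\vee q)-F(q)\le\sum_{v\in O\cap B_0}(1-q_v)\partial_vF(q)\preceq\frac d{d\tau}F(q_\tau).$$
The average of the right side over $\tau\in[1,L]$ is at most $F(q_L)/(L-1)\le\eta\Gamma/(25m)$.

*The second term.* Let $Q=\sum_{v\in A}\max\{0,-\partial_vF(u)\}$. By (F1),
$$J_2\le-\tfrac23\sum_{v\in A\setminus O}\partial_vF(u)\preceq-\tfrac23\sum_{v\in A}(1-y_v)\partial_vF(u)\le Q/15.$$
Obtain $u'$ from $u$ by raising to one every coordinate in $A$ whose derivative is negative. By (F3) and (F1),
$$mF(u)\le F(u')\le F(u)-Q/3.$$
Hence $Q\le3\eta F(u)$, and $J_2\preceq\eta\Gamma/(5m)$.

*The third term.* List $B_0$ as $v_1,\dots,v_j$ in nonincreasing order of $y$. Let $E_i=\{v_1,\dots,v_i\}$ and $w_i=F(u\vee E_i)-F(u\vee E_{i-1})$. The set function $X\mapsto F(u\vee X)$ is submodular, and $u$ equals one on $B\setminus B_0$. Therefore
$$J_3\le-\sum_{i:\,v_i\in O}w_i\preceq-\sum_iy_{v_i}w_i=\sum_i(y_{v_i}-y_{v_{i+1}})\big(F(u)-F(u\vee E_i)\big),$$
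where $y_{v_{j+1}}:=0$. By (F3), the last sum is at most $\eta F(u)/L\le\eta\Gamma/(mL)$.

Average the three bounds over $\tau$. Since $L\ge250$ and $m\ge0.9$,
$$h_t\preceq\frac{0.04+0.2+0.004}{0.9}\,\eta\Gamma\le0.272\,\eta\Gamma.\qquad∎$$

**Lemma E.3.** *It holds that $(1-1/e)f(O)-(\omega-\Delta)H-0.172\,\eta\Gamma\preceq F(\tilde p)$.*

*Proof.* Adding $O_A$ to a vector supported on $B$ gains at most $f(O_A)$. Concavity along $\mathbf1_{O_A}$ and (F2) therefore give
$$F\big(\tfrac23\mathbf1_{O_A}+(O_B\vee r_t)\big)\ge F(O\vee r_t)-\tfrac13f(O_A)\ge f(O)-\zeta_tH-\tfrac13f(O_A).$$
Also, $F(\frac23\mathbf1_A)\ge\frac23f(A)\ge0.6f(O_A)$. Substituting these bounds and Lemma E.2 in (7) yields
$$\frac{0.6}ef(O_A)+\Big(1-\frac1e\Big)\Big(f(O)-\tfrac13f(O_A)-0.272\,\eta\Gamma\Big)-(\omega-\Delta)H\preceq F(\tilde p).$$
The claim follows from $0.6/e>(1-1/e)/3$ and $0.272(1-1/e)<0.172$. ∎

### E.3 The algorithm

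Set
$$\mu=\Delta/\omega\in(0.0719,\,0.0721),\qquad\sigma=\frac{0.172\,e\mu}{1-\mu}\,\eta<0.037\eta<\eta/26.$$
Add Lemma E.1 with weight $1-\mu$ and Lemma E.3 with weight $\mu$. The terms in $H$ cancel by the choice of $\mu$, and those in $\Gamma$ cancel by the choice of $\sigma$. Since $1-1/e=\alpha(m)+\omega\eta$, the coefficient of $f(O)$ is
$$\alpha(m)+\mu(\omega-0.172)\eta\ge\alpha(m)+\eta/155.$$
Thus, for every $y\in P$, there is a vector $g(y)$ such that
$$\Big(\alpha(m)+\frac\eta{155}\Big)f(O)\le(1-\mu)F(p_1)+\mu F(\tilde p)+\langle g(y),\mathbf1_O-y\rangle\quad\text{for all }O.\tag{8}$$

By Lemma B.1, assume the instance is $\ell$-flat. We may assume $f(\emptyset)>0$, since otherwise $f\equiv0$.

The vector $g(y)$ collects the linear terms in (6), (7) and the bounds on $J_1,J_2,J_3$. Each of its coordinates is a sum of a constant number of averages over $t$ or $\tau$. The averaged quantities are bounded multiples of partial derivatives or differences of $F$, at points determined by $y$. Sampling $t$, $\tau$ and the random sets defining $F$ therefore gives an unbiased estimate $\hat g(y)$. It uses $O(n)$ queries and satisfies $\|\hat g(y)\|_2\le G$ for a known $G=O(n^{3/2})f(\emptyset)$.

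**Algorithm 1** (for an $\ell$-flat instance)

1. Set $y^{(1)}=0$.
2. For $i=1,\dots,M$, let $y^{(i+1)}$ be the Euclidean projection onto $P$ of $y^{(i)}+\frac{\sqrt{n/M}}{G}\,\hat g(y^{(i)})$.
3. Choose $i\le M$ uniformly and form the two candidates of $y^{(i)}$.
4. Select $\tilde p$ with probability $\mu$ and $p_1$ otherwise. Round it by Lemma B.1.

The polytope $P$ has diameter at most $\sqrt n$. The regret bound for projected gradient ascent (Zinkevich, 2003) gives, for every realization of the estimates,
$$\sum_{i=1}^M\big\langle\hat g(y^{(i)}),\mathbf1_{\mathrm{OPT}}-y^{(i)}\big\rangle\le G\sqrt{nM}.$$
Take expectations and average (8) over $i$ with $O=\mathrm{OPT}$. The output has expected value at least
$$\Big(\alpha(m)+\frac\eta{155}-\frac1\ell-O\big(n^2/\sqrt M\big)\Big)f(\mathrm{OPT}).$$
Choosing $\ell=\Theta(1/\eta)$ and $M=\Theta(n^4/\eta^2)$ with sufficiently large constants gives the ratio $\alpha(m)+\eta/160$ in polynomial time. ∎

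## F Proof of Theorem 3.4

*The guarantee.* We apply the two-element argument of Kulik et al. (2021) and Feldman et al. (2023) directly to $f$. The case $|\mathrm{OPT}|\le2$ is immediate. Otherwise, let $Y=\{u_1,u_2\}$ be the most valuable pair in OPT. Let $w$ be the costliest element of $\mathrm{OPT}\setminus Y$, and put $O'=\mathrm{OPT}\setminus(Y\cup\{w\})$. Then
$$2f(w\mid Y)\le f(w\mid\{u_1\})+f(w\mid\{u_2\})\le2f(Y)-f(\{u_1\})-f(\{u_2\})\le f(Y).$$
Let $\Lambda=mf(\mathrm{OPT})-f(Y)/2$. Every $S\supseteq Y$ therefore satisfies
$$\sum_{v\in O'\setminus S}f(v\mid S)\ge\Lambda-f(S).$$

Consider the run from $Y$, along which $f$ never decreases, and let $S_{\rm out}$ be its final set. We claim that
$$f(S_{\rm out})\ge(1-1/e)\Lambda+f(Y)/e.\tag{9}$$
This is clear if $f(S_{\rm out})\ge\Lambda$, so suppose otherwise. While $c(S\setminus Y)\le c(O')$, every element of $O'\setminus S$ fits. One of them has density at least $(\Lambda-f(S))/c(O')>0$. The run thus adds some element $v$ and multiplies the deficit $\Lambda-f(S)$ by at most $e^{-c(v)/c(O')}$. It continues until $c(S\setminus Y)>c(O')$, which proves (9).

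Since $1/e>(1-1/e)/2$, inequality (9) gives $f(S_{\rm out})\ge m(1-1/e)f(\mathrm{OPT})$.

*The example.* We add one harmful element to the standard tight example for greedy. Take unit costs, budget $K$, and $V=O\sqcup D\sqcup\{u\}$ with $|O|=|D|=K$. Let $\theta=1/(K-\ell-1)$ and define
$$g(S)=1-\Big(1-\frac{|S\cap O|}K\Big)(1-\theta)^{|S\cap D|},$$
$$f(S)=\big(1-\eta\mathbf1[u\in S]\big)g(S)+K^{-1/2}\mathbf1[u\in S].$$
The function $g$ is monotone and submodular, with marginal gains at most $\theta$. Every marginal gain of $f$ is then nonincreasing in $S$, so $f$ is submodular. It is $m$-monotone because $m\bar g\le f\le\bar g$ for the monotone function $\bar g=g+K^{-1/2}\mathbf1[u\in S]$. Also, $f(O)=1$.

At a seed without $u$, the gain of $u$ is at least $K^{-1/2}-\ell\theta$. This exceeds $\theta$ for large $K$, so the run takes $u$ first. Afterwards it takes only elements of $D$, because $\theta(1-\ell/K)>1/K$.

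A possible output either has at most $\ell+1$ elements, or contains $u$ and at most $\ell+1$ elements of $O$. In the first case its value is $o(1)$. In the second case its value is at most
$$m\Big[1-\Big(1-\frac{\ell+1}K\Big)(1-\theta)^K\Big]+K^{-1/2}=m(1-1/e)+o(1).\qquad∎$$
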